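# Stable Subgradient Recovery beyond Tree Structured Group Lasso via Hidden Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical projection of Wang and Ye separates a subgradient of the tree structured group Lasso (TGL) regularizer into one subgradient per node. This separation is nonexpansive. In this paper, we ask which other regularizers allow a Lipschitz separation, and we answer the question for every finite sum of Euclidean seminorms. A tree is not needed. The necessary and sufficient condition is that every connected minor of the regularizer has a *hidden root*, that is, a Euclidean ball that is a Minkowski summand of its dual ball. When the condition holds, one canonical rule is Lipschitz. When it fails, no rule has a Hölder exponent above $1/2$. For overlapping group Lasso, the condition becomes an exchange property of pairs of groups, which holds for trees, for the family of all intervals, and for the circuits of any matroid. Under this property, the Lipschitz constant is polynomial in the dimension and the normalized total weight.

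## 1 Introduction

Many structured sparse models penalize a sum of norms of overlapping parts of the coefficient vector. Their optimality conditions reveal only the sum of the subgradients of these terms, whereas a certificate that one term vanishes concerns its own subgradient. For TGL, Wang and Ye [18] undo the summation by a hierarchical projection, closely related to the proximal algorithms of [9, 10], and build the screening rule MLFre on it. In screening, the sum is known only up to an error, so it matters how much the recovery amplifies that error. On a tree it does not amplify it at all (Proposition 2). *For which regularizers can the subgradients be recovered stably from their sum?*

Geometrically, we seek a Lipschitz right inverse of Minkowski addition. The continuous version is the splitting problem of Repovš and Semenov [14]. Balashov and Repovš [2] solved it for a class of sets that includes sums of ellipsoids, and obtained Lipschitz splittings after enlarging the summands. Exact Lipschitz splittings are known for polytopes, as a consequence of [17], and for two summands one of which is a Euclidean ball [3]. For the related problem of vector-valued Chebyshev approximation, a pointwise Lipschitz estimate holds under the Haar condition [4]. Error bounds for convex quadratic systems [19] give Hölder estimates for the set of *all* decompositions, but this set fails to be Lipschitz even on trees (Remark 1).

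However, we know of no earlier characterization, even for overlapping group Lasso. We give one for all regularizers $\sum_G\|L_G\beta\|$ (Theorem 5). It depends only on the row spaces of the matrices $L_G$. It also comes with a gap: a Hölder exponent above $1/2$ is possible only if the exponent $1$ is.

There are two technical difficulties. First, without a tree there is no order in which to remove the terms. We use a lexicographic rule instead, and show that hidden roots make it Lipschitz (Sections 3 and 4). Second, the lower bound must apply to every rule and every arrangement of subspaces. We show that beating the exponent $1/2$ forces certain infinitesimal deformations to extend, and then apply a dimension count (Section 5). Section 6 treats specific models. Proofs not given in the main text are in the supplement.

**Notation**: $\|\cdot\|$ is the Euclidean norm, also on tuples of vectors, and $[p]=\{1,\dots,p\}$. For $G\subseteq[p]$, the vector $\beta_G$ agrees with $\beta$ on $G$ and is zero elsewhere. We write $\mathbf P_{\mathcal C}$ for the projection onto $\mathcal C$, and $\operatorname{rbd}\mathcal C$ for its relative boundary. The distance between two sets is the infimum of the distances between their points. The area of the parallelogram spanned by $a$ and $b$ is $\|a\wedge b\|$.

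## 2 Basics

Let $\mathcal G$ be a finite family, each member $G$ of which carries a nonzero matrix $L_G$ with $p$ columns. We study
$$\phi(\beta)=\sum_{G\in\mathcal G}\phi_G(\beta),\qquad \phi_G(\beta)=\|L_G\beta\|.$$
We may assume that $L_G$ has full row rank. Its row space $V_G$ has the Euclidean norm $\|L_G^Tx\|_G=\|x\|$, whose unit ball is $\mathcal B_G=\partial\phi_G(0)$. For $\mathcal S\subseteq\mathcal G$, let $V_{\mathcal S}=\sum_{G\in\mathcal S}V_G$ be its *span*, and let $\mathcal A_{\mathcal S}=\sum_{G\in\mathcal S}\mathcal B_G$. We put $V=V_{\mathcal G}$ and $\mathcal A=\mathcal A_{\mathcal G}=\partial\phi(0)$. In overlapping group Lasso, $G\subseteq[p]$ and $\phi_G(\beta)=w_G\|\beta_G\|$ with $w_G>0$.

**Definition 1.** *A* decomposition *of $z\in V$ is a tuple $\xi=(\xi_G)$ with $\xi_G\in V_G$ and $\sum_G\xi_G=z$. Its* loads *are the numbers $\|\xi_G\|_G$. Let $\mathcal X(z)$ be the set of decompositions with all loads at most $1$. A* splitting *is a map $\pi$ on $\mathcal A$ with $\pi(z)\in\mathcal X(z)$.*

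If $\|x\|\le1=\|u\|$, then $1-\langle x,u\rangle\ge\frac12\|x-u\|^2$. Hence, for every $\xi\in\mathcal X(z)$ and every $\beta$,
$$\phi(\beta)-\langle z,\beta\rangle\ \ge\ \tfrac12\sum_{G:\,L_G\beta\neq0}\phi_G(\beta)\,\|\xi_G-\nabla\phi_G(\beta)\|_G^2. \tag{1}$$
The left side vanishes when $z\in\partial\phi(\beta)$. Thus every splitting recovers subgradients $\pi_G(z)\in\partial\phi_G(\beta)$ without knowing $\beta$.

Let $\omega_\pi$ be the modulus of continuity of $\pi$. It is at least
$$\Delta(\delta)=\sup\{\operatorname{dist}(\mathcal X(z),\mathcal X(z')):\ z,z'\in\mathcal A,\ \|z-z'\|\le\delta\}.$$

**Proposition 2.** *If any two groups are nested or disjoint, the hierarchical projection is a $1$-Lipschitz splitting.*

*Proof.* The algorithm starts from $r=z$ and visits children before parents. At $G$ it sets $\xi_G=\mathbf P_{\mathcal B_G}(r)$ and $r\leftarrow r-\xi_G$. Its outputs sum to $\mathbf P_{\mathcal A}(z)$ [18, Theorem 5 and Remark 3]. In two runs, each step decreases $\|r-r'\|^2$ by at least $\|\xi_G-\xi_G'\|^2$, because projections are firmly nonexpansive. Summing over the steps proves the claim. ∎

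Two crossing groups behave differently. Take $\{1,2\}$ and $\{2,3\}$ with unit weights, and consider the points
$$(\sqrt{1-t^2},\,t,\,1)\qquad\text{and}\qquad(1,\,t,\,\sqrt{1-t^2}).$$
They are $O(t^2)$ apart. The middle coordinate must go entirely to the first group at the first point, and entirely to the second group at the second. Hence $\Delta(\delta)\ge c\sqrt\delta$ for small $\delta$. The exponent $1/2$ is attained by giving the first group as much of $z_2$ as it can hold.

**Remark 1.** *Stability requires a good choice of decomposition. For the tree $\{1,2\},\{2\}$ with unit weights, $\mathcal X(1,1)$ is a point, while $\mathcal X(1-\delta,1)$ has diameter of order $\sqrt\delta$.*

## 3 Characterizing Stable Recovery via Hidden Roots

The hierarchical projection rests on the fact that the root of every subtree contributes a full-dimensional ball to that subtree's dual ball. Such a ball can be present even when no member supplies it.

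**Definition 3.**

(i): *A* flat *is a subfamily of the form $\mathcal F(\beta)=\{G:L_G\beta=0\}$. Equivalently, it contains every $G$ for which $V_G$ lies in its span.*

(ii): *A nonempty family is* connected *if it has no partition into two nonempty parts whose spans meet only in $0$.*

(iii): *A family is* round *if, for any linearly independent $\beta,v$ in its span, $L_G\beta$ and $L_Gv$ are linearly independent for some member $G$.*

(iv): *For flats $\mathcal F\subseteq\mathcal F'$, let $P$ be the orthogonal projection onto $V_{\mathcal F}^\perp$. The* minor *$\mathcal F'/\mathcal F$ consists of those $G\in\mathcal F'$ with $\dim PV_G\ge2$, equipped with the seminorms $\|L_GP\beta\|$.*

These notions depend only on the subspaces $V_G$. The next result identifies roundness with the presence of a hidden root.

**Lemma 4.** *The family $\mathcal G$ is round if and only if $\mathcal A=\mathcal C+\mu\mathcal B$ for some compact convex $\mathcal C$ and some $\mu>0$, where $\mathcal B$ is the Euclidean unit ball of $V$. In that case, the outer unit normal of $\mathcal A$ in $V$ is unique and $\mu^{-1}$-Lipschitz on $\operatorname{rbd}\mathcal A$.*

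For example, the groups $\{1,2\},\{2,3\},\{1,3\}$ have a hidden root. We now state the main result. The balanced splitting in part (ii) is defined in Section 4.

**Theorem 5.** *The following are equivalent:*

(i): *Every connected minor of $\mathcal G$ is round.*

(ii): *The balanced splitting is Lipschitz.*

(iii): *Some splitting is Lipschitz.*

(iv): $\liminf_{\delta\downarrow0}\Delta(\delta)/\sqrt\delta=0$.

*If $\dim V_G\ge2$ for all $G$, they are also equivalent to:*

(v): *Every connected flat of $\mathcal G$ is round.*

Clearly (ii) ⇒ (iii) ⇒ (iv). If all members have dimension at least two, each flat $\mathcal F$ equals the minor $\mathcal F/\emptyset$, so (i) ⇒ (v). Two steps remain.

**Step 1** We show that each of (v) and (i) implies (ii) (Theorem 8).

**Step 2** We show that (iv) implies (i) (Theorem 10).

## 4 The Balanced Splitting

The following rule adapts Rice's strict approximation [15]. A similar vector-valued construction appears in [16].

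**Definition 6.** *For $z\in V$, the* balanced decomposition *$\sigma(z)$ minimizes the largest load, then the second largest, and so on. We write $\sigma^{\mathcal S}$ for the corresponding map of a family $\mathcal S$.*

The largest load of $\sigma(z)$ is the gauge $\rho(z)=\min\{r\ge0:z\in r\mathcal A\}$. Thus $\sigma$ restricts to a splitting on $\mathcal A$.

**Lemma 7.** *The following hold:*

(i): *$\sigma(z)$ exists and is unique. The map $\sigma$ is continuous, positively homogeneous and semialgebraic.*

(ii): *For $\mathcal S\subseteq\mathcal G$, we have $(\sigma_G(z))_{G\in\mathcal S}=\sigma^{\mathcal S}\big(z-\sum_{G\notin\mathcal S}\sigma_G(z)\big)$.*

(iii): *If some $\xi\in\mathcal X(z)$ has $\|\xi_G\|_G<1$, then $\|\sigma_G(z)\|_G<1$.*

By part (iii), $\sigma$ certifies every inactive member that any decomposition certifies. By (1) and homogeneity, for $z\ne0$,
$$z/\rho(z)\in\partial\phi(\beta)\quad\Longrightarrow\quad\sigma_G(z)=\rho(z)\nabla\phi_G(\beta)\ \text{ for all }G\notin\mathcal F(\beta). \tag{2}$$
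A hidden root makes the direction of $\beta$ a Lipschitz function of $z/\rho(z)$. We can then remove the components in (2) and continue inside $\mathcal F(\beta)$, as one would descend to a subtree.

**Theorem 8.** *The map $\sigma$ is Lipschitz on $V$ under either of the following conditions:*

(i): *Every connected flat is round.*

(ii): *Every connected minor is round.*

## 5 The Square Root Barrier

Borrowing a term from rigidity theory, we call $v$ a *flex* at $\beta$ if $L_Gv=t_GL_G\beta$ for all $G$, with real *multipliers* $t_G$. A small motion along a flex changes none of the sets $\partial\phi_G(\beta)$. In the example of Section 2, such a motion changes the relative sizes of $\beta_1$ and $\beta_3$, which decide how the middle coordinate is shared. The next lemma turns this observation into a general constraint.

**Lemma 9.** *Suppose that part (iv) of Theorem 5 holds. Let $v$ be a flex at $\beta$. For every $y\in\mathbb R^p$, there is $y'\in\mathbb R^p$ such that:*

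(i): *$L_G(y'-t_Gy)\in\mathbb R\,L_G\beta$ whenever $L_G\beta\ne0$.*

(ii): *$L_Gy'=0$ whenever $L_G\beta=L_Gy=0$.*

Lemma 9 restricts the linear relations among the sections $V_G\cap\beta^\perp$. Generic sections of this kind were studied by Lovász [11]. Gesmundo and Meroni [7] relate them to the nonsmooth points of sums of discs. Our argument needs nongeneric sections as well.

**Theorem 10.** *If some connected minor is not round, then there is $c>0$ such that $\Delta(\delta)\ge c\sqrt\delta$ for all sufficiently small $\delta$.*

## 6 Applications

### 6.1 Overlapping Group Lasso

Suppose that the groups cover $[p]$, and let $\kappa=\sum_Gw_G/\min_Gw_G$. Consider the following *exchange property*:

> If two groups $G,G'$ intersect, $i\in G$ and $k\in G'$, then some group $K$ satisfies $\{i,k\}\subseteq K\subseteq G\cup G'$.

**Theorem 11.** *For overlapping group Lasso, the following hold:*

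(i): *If the exchange property fails, every splitting $\pi$ has $\omega_\pi(\delta)\ge c\sqrt\delta$ for small $\delta$.*

(ii): *If it holds, $\sigma$ is Lipschitz with constant at most $273\,p^{9/2}\kappa^4$.*

(iii): *Splittings with a Lipschitz constant independent of the weights exist if and only if any two groups are nested or disjoint.*

(iv): *In all cases, there is $C$, depending only on the groups and weights, such that $\omega_\sigma\le C\omega_\pi$ for every splitting $\pi$.*

The exchange property can be checked in polynomial time. It holds whenever unions of intersecting groups are groups, as for all intervals of a sequence or all connected vertex sets of a graph. It also holds for the circuits of a matroid, because lying on a common circuit is a transitive relation in every restriction [13, Section 4.1]. It fails for sliding windows of a fixed length $2\le\ell<p$, and for the rows and columns of a matrix of size at least $2\times2$.

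**Remark 2.** *Suppose that an optimal subgradient is within $\gamma$ of $z\in\mathcal A$, and that $\pi$ is $\Lambda$-Lipschitz. By (1), $G$ is inactive whenever $\|\pi_G(z)\|+\Lambda\gamma<w_G$. Our lower bounds concern the recovery of the vectors $\xi_G$. They do not exclude screening tests that avoid this recovery.*

### 6.2 Other Sums of Norms

**Network Lasso and convex clustering.** Let $\phi=\sum_{ij}w_{ij}\|\beta_i-\beta_j\|$, summed over the edges of a simple graph, with $\beta_i\in\mathbb R^q$ and $q\ge2$. A Lipschitz splitting exists exactly when the graph is a forest. Indeed, in a forest the connected flats are single edges. Otherwise, a shortest cycle is a connected flat. It is not round, as one sees by taking all $\beta_i$ and $v_i$ on one line through the origin. For a single cycle, this reflects the known instability of Chebyshev centers [8].

**Complex analysis Lasso.** Let $\phi(\beta)=\sum_G|\langle a_G,\beta\rangle|$ on $\mathbb C^n$. The numbers $\langle a,\beta\rangle$ and $\langle a,v\rangle$ are dependent over $\mathbb R$ exactly when $|\langle a,\beta+\mathrm iv\rangle|=|\langle a,\beta-\mathrm iv\rangle|$. The vectors $\beta,v$ are dependent over $\mathbb R$ exactly when $\beta\pm\mathrm iv$ agree up to a phase. Thus a Lipschitz splitting exists if and only if every connected flat of $(a_G)$ does phase retrieval [1] on its span.

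**One-dimensional terms.** If all terms are absolute values, all minors are empty and recovery is stable. Such terms can nevertheless destroy stability. For $\|\beta_{\{1,2\}}\|+\|\beta_{\{3,4\}}\|+|\beta_2-\beta_3|$, the minor by the last term consists of two planes meeting in a line. It is connected and not round.

## 7 Conclusion

We characterized the sums of Euclidean seminorms whose subgradients can be recovered from their sum in a Lipschitz manner. Hidden roots take the place of the roots of a tree, and the balanced splitting is Lipschitz whenever any splitting is. All other regularizers lose at least a square root. Among overlapping groups, trees are distinguished by stability that is uniform in the weights. We have not determined the exact Hölder exponent of each unstable family, nor an algorithm for $\sigma$ as fast as the hierarchical projection.

# Supplement

## A Elementary Facts and the Proof of Lemma 4

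We use four facts.

**(F1)** Repeated partitioning divides a family into connected *components* with linearly independent spans. Every connected subfamily lies in one component. Components of flats, flats of flats, and intersections of flats are flats.

**(F2)** A nonempty round family is connected. Otherwise, choose nonzero $\beta,v$ in its span, orthogonal to the first and second part, respectively. They are independent, but each member annihilates one of them.

**(F3)** A flat of a minor is a minor. Indeed, the flat of $\mathcal F'/\mathcal F$ defined by $\beta$ is $(\mathcal F'\cap\mathcal F(P\beta))/\mathcal F$.

**(F4)** The function $\Delta$ of a flat $\mathcal F=\mathcal F(\beta)$ is at most that of $\mathcal G$. To see this, put $z_0=\sum_{G\notin\mathcal F}\nabla\phi_G(\beta)$. For $z\in\mathcal A_{\mathcal F}$, inequality (1) forces every element of $\mathcal X(z_0+z)$ to have the components $\nabla\phi_G(\beta)$ outside $\mathcal F$. Its other components therefore decompose $z$ within $\mathcal F$.

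*Proof of Lemma 4.* The case $\dim V=1$ is immediate. Let $\beta,v\in V$ be independent. If $L_G\beta,L_Gv$ are dependent, then $s\mapsto\phi_G(\beta+sv)$ is convex and piecewise affine. Otherwise,
$$\frac{d^2}{ds^2}\phi_G(\beta+sv)=\frac{\|L_G\beta\wedge L_Gv\|^2}{\|L_G(\beta+sv)\|^3}.$$
The same formula, with the identity matrix, applies to $\|\beta+sv\|$.

If $\mathcal G$ is round, compactness of the set of planes in $V$ gives $c>0$ with
$$\sum_G\|L_G\beta\wedge L_Gv\|^2\ge c\|\beta\wedge v\|^2.$$
Put $\mu=c/\max_G\|L_G\|^3$. Then $\phi-\mu\|\cdot\|$ is convex on every line of $V$ missing the origin, and hence on $V$ by continuity. Being positively homogeneous, it is the support function of a compact convex set $\mathcal C$.

Conversely, if $\phi-\mu\|\cdot\|$ is convex on $V$, then $\phi$ is strictly convex on every such line. It cannot be piecewise affine there, so $\mathcal G$ is round.

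Finally, let $\beta,\beta'$ be unit normals at $z,z'$. Monotonicity of the subdifferential of $\phi-\mu\|\cdot\|$ gives $\langle z-z',\beta-\beta'\rangle\ge\mu\|\beta-\beta'\|^2$. This proves the last assertion. ∎

## B Proof of Lemma 7

A balanced decomposition $\xi$ exists by successive minimization over compact sets. Let $\xi'\neq\xi$ be another decomposition of $z$, and put $J=\{G:\xi_G\ne\xi_G'\}$. We claim that
$$\max_{G\in J}\|\xi_G\|_G<\max_{G\in J}\|\xi'_G\|_G. \tag{3}$$
Otherwise, by strict convexity of the Euclidean ball, all loads of $(\xi+\xi')/2$ on $J$ are smaller than the left side. The other loads are unchanged, which contradicts lexicographic minimality.

Two distinct decompositions cannot both have property (3). Hence $\sigma(z)$ is unique and is characterized by (3). This property passes to subfamilies, which proves (ii).

For (iii), compare $\sigma(z)$ with the given element of $\mathcal X(z)$. Either their $G$ components agree, or (3) gives $\|\sigma_G(z)\|_G<1$.

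Homogeneity is clear, and semialgebraicity follows from the Tarski–Seidenberg theorem [5]. For continuity, let $z_n\to z$. The sequence $\sigma(z_n)$ is bounded. Suppose that a subsequence converges to $\xi'\ne\xi=\sigma(z)$. Then $\sigma(z_n)+\xi-\xi'$ decomposes $z_n$, differs from $\sigma(z_n)$ exactly on $J$, and tends to $\xi$. By (3) at $z$, its largest load on $J$ is eventually smaller than that of $\sigma(z_n)$. This contradicts (3) at $z_n$. ∎

## C Proof of Theorem 8

Both hypotheses pass to flats. We use induction on $|\mathcal G|$, the empty family being trivial.

**Part (i).** If $\mathcal G$ is disconnected, the sum of the $\sigma_G(z)$ over each component is a linear function of $z$. Lemma 7(ii) and induction then apply.

Otherwise, $\mathcal G$ is round. By Lemma 4, the unit normal $\nu(z)$ at $z/\rho(z)$ is locally Lipschitz on $V\setminus\{0\}$. Fix $z_0\ne0$, and consider the proper flat $\mathcal F=\mathcal F(\nu(z_0))$. For $z$ near $z_0$ and $G\notin\mathcal F$, Eq. (2) gives
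$$\sigma_G(z)=\rho(z)\nabla\phi_G(\nu(z)),$$
which is Lipschitz near $z_0$. The remaining components are Lipschitz near $z_0$ by Lemma 7(ii) and induction. Compactness of the sphere and homogeneity give a uniform local constant on $V\setminus\{0\}$. With continuity at $0$, this is a global constant.

**Part (ii).** For $\beta\in V\setminus\{0\}$, put $\mathcal F=\mathcal F(\beta)$, $E=V_{\mathcal F}^\perp$ and $P=\mathbf P_E$. Call $G$ *thin* if $\dim L_GE=1$. For a thin member, $\nabla\phi_G$ takes only two values on $E\setminus\ker L_G$.

The *type* of $\beta$ consists of $\mathcal F$ and the values $\nabla\phi_G(\beta)$ of its thin members. There are finitely many types. For each type, let $\Sigma$ be the union of the sets $\partial\phi(\beta)$ over all $\beta$ of that type. These sets $\Sigma$ are semialgebraic and cover $\operatorname{rbd}\mathcal A$.

Fix a type, and let $\mathcal M=\mathcal G/\mathcal F$. By (F3) and part (i), $\sigma^{\mathcal M}$ is Lipschitz. For $z\in\partial\phi(\beta)\subseteq\Sigma$, set
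$$\bar z=Pz-\sum_{G\text{ thin}}P\nabla\phi_G(\beta)=\sum_{G\in\mathcal M}P\nabla\phi_G(\beta).$$
This is an affine function of $z$ on $\Sigma$. The summands on the right are the gradients at $\beta$ of the seminorms of $\mathcal M$. Hence (1), applied to $\mathcal M$, and (2) give
$$P\sigma_G(z)=\sigma^{\mathcal M}_G(\bar z)\qquad(G\in\mathcal M).$$

Now $\sigma_G(z)=\nabla\phi_G(\beta)$ lies in $L_G^TL_GE$. The map $P$ is injective on this space, since $u\in E$ and $PL_G^TL_Gu=0$ imply $\|L_Gu\|^2=0$. Thus $\sigma_G$ is Lipschitz on $\Sigma$ for $G\in\mathcal M$. It is constant there for thin $G$. Lemma 7(ii) and induction handle $G\in\mathcal F$.

By homogeneity, $\sigma$ is Lipschitz on the cone over each $\Sigma$. A semialgebraic subset of a line is a finite union of points and intervals. Every segment in $V$ therefore divides into finitely many pieces, each lying in one of these cones. Since $\sigma$ is continuous, the largest of the finitely many constants is valid on $V$. ∎

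## D Proofs for Section 5

### D.1 Proof of Lemma 9

Let $\mathcal F=\mathcal F(\beta)$, and define
$$Y=\{u:L_Gu\in\mathbb R L_Gy\ \text{ for all }G\in\mathcal F\}.$$
Then $y\in Y$ and $Y^\perp=\sum_{G\in\mathcal F}(V_G\cap y^\perp)$.

For $G\notin\mathcal F$, let $H_G=\nabla^2\phi_G(\beta)$. This matrix is positive semidefinite, with kernel $\{u:L_Gu\in\mathbb RL_G\beta\}$. For small $\epsilon$, put $\beta_\epsilon=\beta+\epsilon v$ and $m_G=1+\epsilon t_G>0$. By homogeneity,
$$\nabla\phi_G(\beta_\epsilon+\tau u)=\nabla\phi_G(\beta)+\tau H_Gu/m_G+O(\tau^2). \tag{4}$$

The positive semidefinite operators $M_\epsilon=\mathbf P_Y\sum_{G\notin\mathcal F}H_G/m_G$ on $Y$ have a common kernel, and hence a common range. Their pseudoinverses stay bounded as $\epsilon\to0$. Therefore
$$y_\epsilon=y+M_\epsilon^{+}(M_0-M_\epsilon)y\in Y$$
satisfies $M_\epsilon y_\epsilon=M_0y$ and tends to $y$. Fix $\epsilon>0$ so small that $L_Gy_\epsilon$ is a positive multiple of $L_Gy$ for all $G\in\mathcal F$.

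Put $x_G=H_G(y-y_\epsilon/m_G)$ for $G\notin\mathcal F$. The sum of these vectors lies in $Y^\perp$, so
$$\sum_{G\notin\mathcal F}x_G=\sum_{G\in\mathcal F}f_G\quad\text{for some }f_G\in V_G\cap y^\perp. \tag{5}$$
We show that every $x_G$ vanishes.

For $G\in\mathcal F$, let $a_G=\nabla\phi_G(y)$ if $L_Gy\ne0$, and $a_G=0$ otherwise. The vectors $a_G$ and $f_G$ are orthogonal for $\|\cdot\|_G$. Thus there are points $a_G(\tau)=a_G+\tau f_G+O(\tau^2)$ in $\mathcal B_G$. For small $\tau>0$, define two points of $\mathcal A$:
$$z=\sum_{G\notin\mathcal F}\nabla\phi_G(\beta+\tau y)+\sum_{G\in\mathcal F}a_G,\qquad
z'=\sum_{G\notin\mathcal F}\nabla\phi_G(\beta_\epsilon+\tau y_\epsilon)+\sum_{G\in\mathcal F}a_G(\tau).$$
By (4) and (5), $\|z-z'\|=O(\tau^2)$.

We have $z\in\partial\phi(\beta+\tau y)$. For $G\in\mathcal F$, we also have $L_G\beta_\epsilon=0$, $\langle a_G,y_\epsilon\rangle=\phi_G(y_\epsilon)$ and $\langle f_G,y_\epsilon\rangle=0$. Hence
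$$\phi(\beta_\epsilon+\tau y_\epsilon)-\langle z',\beta_\epsilon+\tau y_\epsilon\rangle
=\tau\sum_{G\in\mathcal F}\big(\phi_G(y_\epsilon)-\langle a_G(\tau),y_\epsilon\rangle\big)=O(\tau^3).$$
Apply (1) at both points, and then (4). Uniformly over $\xi\in\mathcal X(z)$ and $\xi'\in\mathcal X(z')$,
$$\xi_G-\xi_G'=\tau x_G+O(\tau^{3/2})\qquad(G\notin\mathcal F).$$
If some $x_G\ne0$, then $\Delta(C\tau^2)\ge c\tau$ for all small $\tau$, with constants $c,C>0$. This contradicts the hypothesis.

Thus $H_G(y_\epsilon-m_Gy)=0$ for all $G\notin\mathcal F$. The vector $y'=(y_\epsilon-y)/\epsilon$ therefore satisfies (i). It satisfies (ii) because it lies in $Y$. ∎

### D.2 Proof of Theorem 10

Suppose that the conclusion fails, so that part (iv) of Theorem 5 holds. Let $\mathcal M=\mathcal F'/\mathcal F$ be a connected minor that is not round and has the fewest members. By (F4), we may assume that $\mathcal F'=\mathcal G$. By (F1) and (F3), all components of proper flats of $\mathcal M$ are round.

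Let $E=V_{\mathcal F}^\perp$. For $G\in\mathcal M$, let $U_G=\mathbf P_EV_G$. Write $U$ for the sum of these spaces, and put $n=\dim U$. A *round space* is the span of a nonempty round subfamily of $\mathcal M$.

A plane $\Pi\subseteq U$ is *degenerate* if $\dim L_G\Pi\le1$ for all $G\in\mathcal M$. The same then holds for all $G\in\mathcal G$, because the other members have $\dim L_GE\le1$. For such a plane, choose a basis $\beta,v$ such that, for every $G\in\mathcal G$, $L_G\beta=0$ only if $L_G\Pi=0$. Then $v$ is a flex at $\beta$.

If $W$ is a round space, the projections of $\beta$ and $v$ onto $W$ are dependent. When $\beta\not\perp W$, there is thus a unique number $t_W$ with $v-t_W\beta\perp W$.

**Claim 1.** *Let $\Pi,\beta,v$ be as above. Let $W_1,\dots,W_k$ be round spaces not orthogonal to $\beta$, and let $N$ be a sum of spaces $U_G$ orthogonal to $\Pi$. If $x_i\in W_i\cap\beta^\perp$ and $\sum_ix_i\in N$, then*
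$$\sum_{i:\,t_{W_i}=t}x_i\in N\qquad\text{for every }t.$$

*Proof.* Take $y\in U\cap N^\perp$, and let $y'$ be given by Lemma 9. Part (ii) of that lemma shows that $y'\in E$ and $y'\perp N$.

Consider a member $G$ of a round subfamily spanning $W_i$. Either $L_G\beta=0$, or $t_G=t_{W_i}$ and part (i) of the lemma applies. In both cases, $L_G\beta$ and $L_G(y'-t_{W_i}y)$ are dependent. By roundness, the projection of $y'-t_{W_i}y$ onto $W_i$ is a multiple of that of $\beta$. Hence $\langle y',x_i\rangle=t_{W_i}\langle y,x_i\rangle$, and
$$0=\Big\langle y',\sum_ix_i\Big\rangle=\Big\langle y,\sum_it_{W_i}x_i\Big\rangle.$$
As $y$ was arbitrary, $\sum_it_{W_i}x_i\in N$. Iterating gives $\sum_iq(t_{W_i})x_i\in N$ for every polynomial $q$. Interpolation proves the claim. ∎

**Claim 2.** *There is $\beta^*\in U$, orthogonal to no $U_G$, such that $\sum_{G\in\mathcal M}(U_G\cap\beta^{*\perp})$ has dimension $n-1$.*

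*Proof.* Let $W_1,\dots,W_r$ be the inclusion-maximal round spaces. Every $U_G$ lies in one of them, since a single member is round. None equals $U$, since $\mathcal M$ is not round. As $\mathcal M$ is connected, they are linearly dependent.

Choose a nontrivial relation among them with the fewest nonzero terms. After renumbering, it reads
$$x_1+\dots+x_k=0,\qquad0\ne x_i\in W_i,\quad k\ge2.$$
Any $k-1$ of these vectors are independent.

We first show that $W=W_1+\dots+W_k$ equals $U$. Consider the flat $\mathcal S=\{G\in\mathcal M:U_G\subseteq W\}$. By (F2), each $W_i$ with $i\le k$ lies in the span of one component of $\mathcal S$. By minimality of $k$, this component is the same for all $i$. It spans $W$, so $\mathcal S$ is connected. If $W\ne U$, then $\mathcal S$ is a proper flat and hence round. This contradicts the maximality of $W_1$.

Next, $X=\operatorname{span}(x_1,\dots,x_k)$ contains no $U_G$. Suppose that it does, and choose $j$ with $U_G\subseteq W_j$. Take $k-2$ of the $x_i$ with $i\ne j$. They span a hyperplane of $X$, which meets $U_G$ nontrivially because $\dim U_G\ge2$. This gives a relation with at most $k-1$ nonzero terms, a contradiction.

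We can therefore choose $\beta^*\in U\cap X^\perp$ orthogonal to no $U_G$. Suppose that the sum in the claim has dimension at most $n-2$. Then it is orthogonal to a plane $\Pi\subseteq U$ containing $\beta^*$, and this plane is degenerate. By roundness, the projection of $\Pi$ onto $W_i$ is spanned by that of $\beta^*$, so $x_i\perp\Pi$.

Choose a basis $\beta,v$ of $\Pi$ as above, and apply Claim 1 with $N=0$. By minimality of $k$, all $t_{W_i}$ with $i\le k$ have a common value $t$. Then the nonzero vector $v-t\beta\in U$ is orthogonal to $W=U$, which is impossible. ∎

We now finish the proof. As $\mathcal M$ is not round, it has a degenerate plane $\Pi$. Choose $\beta,v$ as above, and put $\mathcal N=\{G\in\mathcal M:L_G\beta=0\}$. For each multiplier $t$ occurring on $\mathcal M\setminus\mathcal N$, the family
$$\mathcal M_t=\{G\in\mathcal M:L_G(v-t\beta)=0\}$$
is a proper flat containing $\mathcal N$. Call its components that are not contained in $\mathcal N$ *blocks*. The span $W$ of such a block is a round space, with $\beta\not\perp W$ and $t_W=t$.

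Let $N$ be the span of the members of $\mathcal N$ that lie in no block, for any $t$. Every $U_G$ lies in $N$ or in the span of a block.

For a fixed $t$, the space $N$ and the spans of the blocks of $\mathcal M_t$ are independent, because the members spanning $N$ lie in the other components of $\mathcal M_t$. By Claim 1, $N$ and the spaces $W\cap\beta^\perp$, taken over all blocks of all $\mathcal M_t$, are then independent too. They all lie in $U\cap\Pi^\perp$. Hence
$$\dim N+\sum_{\text{blocks}}(\dim W-1)\le n-2.$$
On the other hand, each $U_G\cap\beta^{*\perp}$ lies in $N$ or in some $W\cap\beta^{*\perp}$, and $\beta^*\not\perp W$. Claim 2 gives
$$n-1\le\dim N+\sum_{\text{blocks}}(\dim W-1),$$
a contradiction. ∎

## E Proof of Theorem 11

For coordinate groups, connectedness is the usual connectedness of a hypergraph. By induction along a chain of intersecting groups, the exchange property implies:

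**(Ex)** Any two features covered by a connected subfamily lie in a common group contained in the union of that subfamily.

### E.1 Parts (i) and (iii)

Suppose that $G,G',i,k$ violate the exchange property. The groups of size at least two contained in $G\cup G'$ form a connected minor. None contains both $i$ and $k$, so the coordinate vectors $e_i,e_k$ show that it is not round. Theorem 10 gives (i).

One direction of (iii) is Proposition 2. For the other, let $G,G'$ intersect without being nested. Give them weight $1$, and give all other groups weight $\eta$. Suppose that there are splittings with bounded Lipschitz constants as $\eta\to0$, and restrict them to $\mathcal B_G+\mathcal B_{G'}$. The Arzelà–Ascoli theorem yields a Lipschitz splitting for the family $\{G,G'\}$, contrary to (i).

### E.2 An Estimate for the Hessians

**Lemma 12.** *Consider a connected family with the exchange property, on at most $p$ features. Suppose that its weights are at least $1$ and sum to at most $\kappa$. Let $\beta$ have no zero coordinate, and put $H_G=\nabla^2\phi_G(\beta)$ and $H=\sum_GH_G$. Then, for all $v$,*
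$$\sum_G\|H_Gv\|\le136\,p^{9/2}\kappa^3\,\|Hv\|.$$

*Proof.* By symmetry and continuity, assume that the $\beta_i$ are positive and distinct. The *top* of a set of features is its element with the largest $\beta_i$.

Form an electrical network on the features and groups, joining each $i\in G$ to $G$ with conductance $c_{Gi}=w_G\beta_i^2/\|\beta_G\|$. Assign the potentials
$$s_i=v_i/\beta_i,\qquad s_G=\sum_{i\in G}\beta_i^2s_i/\|\beta_G\|^2.$$
The current from $i$ to $G$ is $c_{Gi}(s_i-s_G)=\beta_i(H_Gv)_i$. It is conserved at each group, and the source at $i$ is $\beta_i(Hv)_i$.

We use two standard facts [12, Chapter 2]. In a unit current flow, each edge carries current at most $1$. Also, a unit source at $j$ in a grounded network produces potentials between $0$ and the resistance of any path from $j$ to the ground.

First suppose that current $\beta_a$ enters at a feature $a$ and leaves at the top of all features. We show that
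$$|(H_Gv)_i|\le2Aw_G,\qquad A=68\,p^{7/2}\kappa^2. \tag{6}$$
Rescaling $\beta$ and $v$ together, we may assume that $\beta_a=1$.

For a feature $t$, let $D_t$ consist of $t$ and the features connected to it by groups inside $\{j:\beta_j\le\beta_t\}$. Put $o_t=\max_{j\in D_t}|s_j-s_t|$. By (Ex), each $j\in D_t\setminus\{t\}$ shares with $t$ a group contained in $D_t$. The resulting path of two edges has resistance at most
$$2\sqrt p\,\beta_t/\beta_j^2. \tag{7}$$

Call a group $K$ *outer* for $t$ if it meets $D_t$ and is not contained in it. Its top $k$ satisfies $\beta_k>\beta_t$ and $D_t\cup K\subseteq D_k$. Let $\gamma_t$ be the maximum of $|s_K-s_t|/\|\beta_K\|$ over the outer groups, or $0$ if there are none.

Keep only the edges incident to $D_t$, and ground $t$ and all outer groups. On the remaining vertices, $s-s_t$ is the potential produced by the sources
$$\mathbf 1_{j=a}+\sum_{K\ni j\text{ outer}}c_{Kj}(s_K-s_t),\qquad j\in D_t\setminus\{t\}.$$
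Each has absolute value at most $\mathbf 1_{j=a}+\kappa\beta_j^2\gamma_t$. By (7) and superposition,
$$o_t\le2\sqrt p\,\beta_t(1+p\kappa\gamma_t). \tag{8}$$

Suppose that $\beta_t\ge1$, and let $K$ be outer with top $k$. In the original network all currents are at most $1$. Using the edge from $K$ to $k$ and the path (7) from $t$ to $k$, we obtain
$$|s_K-s_t|\le\sqrt p/\beta_k+2\sqrt p\,\beta_k/\beta_t^2\le3\sqrt p\,\beta_k.$$
Thus $\gamma_t\le3\sqrt p$, and (8) gives $o_t\le8p^2\kappa\beta_t$.

Suppose that $\beta_t<1$. Choose the feature $u$ with the largest $\beta_u<1$ such that $D_t\subseteq D_u$. Every outer group $K$ for $u$ has a top $k$ with $\beta_k\ge1$. Hence $|s_K-s_u|\le2o_k\le16p^2\kappa\beta_k$. By (8), $o_u\le34p^{7/2}\kappa^2$, and so $o_t\le2o_u\le A$.

In both cases, $o_t\le A\max(1,\beta_t)$. Now let $i\in G$, and let $t$ be the top of $G$, so that $G\subseteq D_t$. If $\beta_i\ge1$, the bound on currents gives $|(H_Gv)_i|\le1$. If $\beta_i<1$, then
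$$|(H_Gv)_i|\le2w_G\,o_t\,\beta_i/\beta_t\le2Aw_G.$$
This proves (6).

For general $v$, the sources sum to zero. They are therefore a combination of the sources just treated, with coefficients $(Hv)_a$. Hence $|(H_Gv)_i|\le2Aw_G\|Hv\|_1$, and $\sum_G\|H_Gv\|\le2A\kappa p\|Hv\|$. ∎

### E.3 Parts (ii) and (iv)

We first describe a block structure of $\sigma$, analogous to that of lexicographically optimal bases [6]. Let $z$ have no zero coordinate. Choose $\beta\ne0$ with $z/\rho(z)\in\partial\phi(\beta)$ and with minimal support $D_1$. The nonempty traces $G\cap D_1$ form a connected family, since otherwise the restriction of $\beta$ to one component would also be a normal.

By (2), the components $\sigma_G(z)$ of the groups meeting $D_1$ are supported on $D_1$ and sum to $z_{D_1}$. In particular, $\beta$ has the signs of $z$ on $D_1$. By Lemma 7(ii), we can repeat the argument with the remaining features and the groups disjoint from $D_1$.

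This gives an ordered partition $D_1,\dots,D_r$ of $[p]$. Let $\mathcal G_l$ consist of the groups that meet $D_l$ and no earlier block. Their traces on $D=D_l$ form a connected family, and define a norm $\psi$ on $\mathbb R^D$. For a suitably scaled $\beta\in\mathbb R^D$ with the signs of $z_D$,
$$z_D=\psi(\beta)\nabla\psi(\beta),\qquad\sigma_G(z)=\psi(\beta)\nabla\phi_G(\beta)\quad(G\in\mathcal G_l). \tag{9}$$

Call the partition, together with the signs, a *pattern* of $z$. The points admitting a given pattern form a semialgebraic set. The fibers of a semialgebraic family have a uniformly bounded number of connected components [5]. Hence a segment whose endpoints have no zero coordinate consists of finitely many points and a bounded number of open intervals, each with a common pattern. By density and continuity, it suffices to estimate $\sigma$ on such an interval.

**Part (ii).** Scaling all weights does not change $\sigma$, so assume that $\min_Gw_G=1$. The traces of $\mathcal G_l$ inherit the exchange property, because a group inside $G\cup G'$ avoids every block that $G$ and $G'$ avoid.

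Let $H=\nabla^2\psi(\beta)=\sum_GH_G$, with all Hessians taken on $\mathbb R^D$. Connectedness gives $\ker H=\mathbb R\beta$. Thus $\psi^2/2$ has a positive definite Hessian on the open orthant, and (9) determines $\beta$ as a smooth function of $z_D$. Differentiating along the interval, with $v=\dot\beta$, gives
$$\dot z_D=\psi Hv+\dot\psi\,\nabla\psi,\qquad\dot\sigma_G=\psi H_Gv+\dot\psi\,\nabla\phi_G.$$
Pairing the first equation with $\beta$ gives $|\dot\psi|\le\|\dot z_D\|$, because $\psi(\beta)\ge\|\beta\|$. Since $\sum_G\|\nabla\phi_G\|\le\kappa$, it follows that $\|\psi Hv\|\le(1+\kappa)\|\dot z_D\|$. By Lemma 12,
$$\sum_{G\in\mathcal G_l}\|\dot\sigma_G\|\le\big(136p^{9/2}\kappa^3(1+\kappa)+\kappa\big)\|\dot z_D\|\le273\,p^{9/2}\kappa^4\|\dot z_D\|.$$
Squaring and summing over the blocks proves (ii).

**Part (iv).** Let $z,z'\in\mathcal A$ have a common pattern, and put $\delta=\|z-z'\|$. Fix a block $D=D_l$, and let $b,b'$ be the two values of $\psi(\beta)$ in (9). They are loads, so they lie in $(0,1]$. They are also the dual norms of $z_D$ and $z'_D$ with respect to $\psi$. Hence
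$$|b-b'|\le C_1\delta,\qquad\|z_D/b-z'_D/b'\|\le C_1\delta/b,$$
where constants depend only on the groups and weights.

The groups that avoid the earlier blocks form a flat. By (1), every decomposition of $z_D/b$ in this flat with loads at most $1$ has the components $\sigma_G(z)/b$ on $\mathcal G_l$. The same holds for $z'_D/b'$. Using (F4) and $\Delta\le\omega_\pi$, we obtain
$$\|\sigma_G(z)-\sigma_G(z')\|\le b\,\omega_\pi(C_1\delta/b)+C_2\delta\qquad(G\in\mathcal G_l).$$
Since $\mathcal A$ is convex, $\omega_\pi(\lambda\delta)\le(1+\lambda)\omega_\pi(\delta)$ for all $\lambda>0$. Since the components of $\pi(z)$ sum to $z$, we also have $\delta\le\sqrt{|\mathcal G|}\,\omega_\pi(\delta)$. The right side is therefore at most $C_3\omega_\pi(\delta)$. Summing over the groups and over the bounded number of intervals proves (iv). ∎
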